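# The Volume and the Tilt

Claude

*Autonomous unpublished manuscript*

## Optimal Dictionaries for Computation in Superposition

**Abstract.** A layer in superposition stores $m$ features in $d$ dimensions and is read by threshold units. Sharp widths are known when the dictionary is Gaussian. We ask what the best dictionary can do on uniformly random $k$-sparse Boolean inputs. Dictionary, readouts and biases are arbitrary, with no condition on norms, coherence or margins. For feature recovery and conjunction, the optimal width has order $\min\{k\log m,k^2\}$ whenever $m\gg k\log k$. When $\log k\ll\log m\ll k$, every design needs $(1-o(1))k\log m$ dimensions, which is half the Gaussian width. When $\log m\sim\log k$, we find the sharp threshold over all designs for every threshold gate. It is $6.176\ldots W^2k\log k$, where $W$ is the weight of the gate. A sparse nonnegative code attains it, whereas the Gaussian constant is $8$. Below the lower bounds, the success probability tends to zero.

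**Keywords:** computation in superposition, linear representations, optimal dictionaries, threshold gates, strong converse, sharp thresholds

## 1 Introduction

A network stores features in superposition by giving each of $m$ features a direction in $\mathbb R^d$ and adding the directions of the $k$ active ones (Elhage et al., 2022). The next layer reads this sum with threshold units. Li et al. (2026) found the width at which all outputs become correct when the directions are independent Gaussians. A trained network, however, chooses its directions and its readouts. How much width can that choice save? Li et al. leave open whether order $k\log m$ is necessary for every linear dictionary, or whether some dictionary approaches order $k$.

Feature recovery already shows three regimes (Table 1). With few features, design improves the Gaussian constant to a new sharp value. With many features, design saves at most a factor of two. Once $\log m$ exceeds $k$, the optimal width stops growing.

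**Table 1.** First-order width for recovering every feature with a fixed success probability, when $m\gg k\log k$. The middle column is from Li et al. (2026).

| Regime | Gaussian dictionary, canonical readouts | Best dictionary and readouts |
|---|---|---|
| $\log m\sim\log k$ | $8\,k\log m$ | $6.176\ldots k\log m$ |
| $\log k\ll\log m\ll k$ | $2\,k\log m$ | between $k\log m$ and $2\,k\log m$ |
| $\log m\gg k$ | $2\,k\log m$ | $\Theta(k^2)$ |

The rank of the dictionary forces interference of variance about $k/d$, but variance does not force errors. A design can place its variance on rare pairs of features, or on the harmless side of a threshold. It can also make errors cluster, so that a large expected error count coexists with reliability. The last row of the table shows that such devices can work. Our two converses therefore argue directly about the set of inputs on which every output is correct. One packs convex bodies into the convex hull of its stored vectors. The other tilts the input law in ways that this set cannot detect.

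**Results.** The volume law shows that any nonconstant gate needs $(1-o(1))k\log(m/k^2)$ dimensions, unless the width has order at least $k^2$ (Theorem 3.1). A planar code shows that this exception is necessary (Proposition 3.2). The tilt law gives the sharp constant for all threshold gates when $\log m\sim\log k$ (Theorem 4.1). Together they settle the question of Li et al.: order $k\log m$ is necessary for recovery and conjunction exactly when $\log m=O(k)$ (Corollary 5.1). We do not determine the constant in the second row of Table 1.

**Previous work.** Gaussian thresholding was analysed in sparse recovery by Fletcher et al. (2009). Ivanitskiy et al. (2026) and Vompa (2026) prove that order $k\log m$ suffices for nearly tight incoherent dictionaries and for random dictionaries, respectively. Garg et al. (2026) prove a lower bound for arbitrary linear encoders, but require correctness on every support. Rank–trace bounds also apply to every code (Welch, 1974; Borobia et al., 2026). They control mean square interference and do not bound the success probability.

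Volume arguments give lower bounds for noise-robust sparse recovery (Do Ba et al., 2010) and for retrieval with a margin (Weller et al., 2025; Bangachev et al., 2026). The retrieval bounds vanish with the margin. Our volume argument derives its own margin from linearity and the condition $d\ll k^2$.

Both of our constructions are elementary. The sparse code is a count-min matrix (Cormode and Muthukrishnan, 2005) read by sums, and a similar gain from Poisson interference is known for Hebbian memories (Nadal and Toulouse, 1990). The planar code is a direct sum of polygons like those observed by Elhage et al. (2022). The tilt argument adapts soft covering (Wyner, 1975; Han and Verdú, 1993). The new contributions are the two converses.

## 2 Model and criteria

Let $S$ be a uniform $k$-subset of $[m]$, and write $x=\mathbf 1_S$. A dictionary $E=[e_1|\cdots|e_m]\in\mathbb R^{d\times m}$ stores $u=Ex$. Logarithms are natural, and limits are taken as $k\to\infty$.

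**Gates and designs.** Fix a nonconstant function $g:\{0,1\}^r\to\{0,1\}$. Each ordered tuple $I$ of $r$ distinct features has a gate with target $g(x_I)$. A *design* consists of $E$ and an affine score
$$F_I(u)=\langle w_I,u\rangle-\theta_I$$
for each gate. The output is $\mathbf 1\{F_I(u)>0\}$. All parameters may be chosen jointly, before $S$ is drawn. Feature recovery is the case $r=1$, $g(z)=z$. It includes support recovery by a ReLU layer with tied or untied weights.

**Error criteria.** Let $X$ be the number of wrong outputs. For $p\in(0,1)$, let $d_p(g;k,m)$ be the least width of a design with $\mathbb P(X=0)\ge p$. Random designs give no advantage, by averaging. Our converses concern $\mathbb P(X=0)$, so they also rule out $\mathbb EX\to0$.

**Weights.** The weight of a threshold function $g$ is
$$W=\min\{\|a\|_1:\ \langle a,z-z'\rangle\ge1\text{ whenever }g(z)=1,\ g(z')=0\}.$$
Always $W\ge1$. The gate $\mathrm{THR}^r_t$, which fires when at least $t$ inputs are active, has $W=r$. It includes conjunction, disjunction and majority.

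**Lemma 2.1 (Reductions).** *(i) The width $d_p(g;k,m)$ is nondecreasing in $m$. (ii) There is an integer $s\in[0,r-1]$, depending only on $g$, such that $d_p(g;k,m)$ is at least the width $d_p$ of recovery with parameters $(k-s,m-r+1)$.*

*Proof.* For (i), draw a uniform subset of the smaller size, draw $S$ inside it, and fix a best subset.

For (ii), choose an edge of the cube along which $g$ changes. Given $S$, fill the other $r-1$ positions with random distinct features in the states prescribed by the edge. Some choice of these anchors has conditional success probability at least $p$. Given the anchors, the rest of $S$ is uniform, and the gates containing them in these positions output $x_i$ or $1-x_i$. In the second case, negate the scores and shift the biases slightly. ∎

## 3 Many features: the volume

The first converse applies to every gate.

**Theorem 3.1 (Volume law).** *Fix a nonconstant $g$ and $\varepsilon\in(0,1)$, and let $m\ge k^3$. If*
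$$d\le(1-\varepsilon)\,k\log(m/k^2)\qquad\text{and}\qquad d=o(k^2),$$
*then every sequence of designs has $\mathbb P(X=0)\to0$.*

*Proof sketch.* Reduce to recovery. Split the support into a head of $\delta k$ features and a background. For each head, take the convex hull of the correctly decoded vectors that extend it. A point of such a hull fires at most $k(d+1)$ probes, so the hulls overlap little. Together they occupy about $(m/k^2)^{\delta k}$ times the volume of the smallest one.

On the other hand, a sum of $k$ features is an average of rescaled sums of $(1-\delta)k$ features. All the hulls therefore fit, approximately, into a dilate of the smallest one by $1/(1-\delta)$. Comparing volumes gives $\delta k\log(m/k^2)\lesssim\delta d$.

The difficulty is that the hulls may be flat, and the exceptional supports may differ between heads. The condition $d=o(k^2)$ yields coordinates in which the hulls can be thickened at negligible cost. Details are in Appendix B.

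The restriction on $d$ has the correct order.

**Proposition 3.2 (Saturation).** *For every $m$, $r$ and even $d$, there is a design for $r$-way conjunction with unit columns, readouts $w_I=\sum_le_{I_l}$ and $\mathbb P(X=0)\ge1-k^2/d$.*

*Proof.* Divide the features as evenly as possible among $d/2$ orthogonal planes. Give the features of each plane distinct unit vectors. Two active features share a plane with probability at most $\binom k2(2/d)$. Otherwise $\langle e_i,u\rangle$ equals $1$ for active $i$ and is at most $1-\rho$ for inactive $i$, where $\rho>0$ depends only on $E$. The bias $r-\rho/2$ then makes every gate correct. ∎

The margin $\rho$ shrinks as $m$ grows. Theorem 3.1 shows that unlimited precision cannot change the order of the width until $d$ reaches order $k^2$.

## 4 Few features: the tilt

The sharp constant comes from the Poisson rate function. Put
$$\phi(f)=(1+f)\log(1+f)-f\quad(f\ge-1),\qquad \frac1{c_*}=\max_{y\ge1}\frac{\phi(y-1)}{y^2}.\tag{1}$$
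The maximizer $y_*=4.921\ldots$ solves $y\log y=2(y-1)$, and $c_*=6.176\ldots$.

**Theorem 4.1 (Tilt law).** *Fix a threshold function $g$ of weight $W$ and $\varepsilon\in(0,1)$. Let $m/(k\log k)\to\infty$.*

*(i) If $d\le(1-\varepsilon)c_*W^2k\log k$, every sequence of designs has $\mathbb P(X=0)\to0$.*

*(ii) If $d\ge(1+\varepsilon)c_*W^2k\log m$, some design with a $0/1$ dictionary has $\mathbb P(X=0)\to1$. For $\mathrm{THR}^r_t$, it can be chosen with $\mathbb EX\to0$.*

*In particular, $c_*W^2k\log k$ is the sharp threshold over all designs when $\log m\sim\log k$.*

In this regime the box law of Li et al. gives $8W^2k\log k$. For pairwise conjunction, their constant $32$ becomes $4c_*=24.70\ldots$. The factor $r^2$ between conjunction and recovery survives every choice of dictionary and readout.

*Proof of (ii).* Use $s=\lfloor d/B\rfloor$ blocks of $B=\lceil y_*Wk\rceil$ coordinates. Each column has a single $1$ in each block, placed uniformly and independently. Then $\langle e_i,u\rangle=sx_i+N_i$, where $N_i$ is binomial with mean at most $s/(y_*W)$. Markov's inequality for $y_*^{N_i}$ gives
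$$\mathbb P(N_i\ge s/W)\le\exp\Bigl(-\frac{s\,\phi(y_*-1)}{y_*W}\Bigr)=\exp\Bigl(-\frac{sy_*}{c_*W}\Bigr)\le m^{-1-\varepsilon+o(1)}.$$
Let $a$ attain $W$, and take $w_I=s^{-1}\sum_la_le_{I_l}$. When every $N_i<s/W$, the interference $\sum_la_lN_{I_l}/s$ lies in a fixed interval of length less than one. A common bias is then correct for all gates.

For $\mathrm{THR}^r_t$, take $a=\mathbf 1$ and a bias just below $t$. An error requires $\sum_lN_{I_l}\ge s$. If the $r$ features occupy distinct coordinates of a block, that block's contribution has generating function at most $e^{(y_*-1)/y_*}$ at $y_*$. The other case has probability $O(1/k)$ and a bounded generating function. Each gate therefore errs with probability at most $e^{-s(y_*/c_*-o(1))}\le m^{-r(1+\varepsilon)+o(1)}$. ∎

The converse rests on a scalar inequality with the same constant.

**Lemma 4.2 (Splitting).** *There are functions $f^+,f^-:\mathbb R\to[-1,\infty)$ such that*
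$$f^+(y)-f^-(y)=y,\qquad |f^\pm(y)|\le|y|,\qquad |f^\pm(y)\mp y/2|\le y^2,\qquad \phi(f^\pm(y))\le y^2/c_*.$$

*Proof.* For $y\ge0$, let $f^-(y)$ be $-y/2$ on $[0,1]$, $-2y/5$ on $(1,5/2]$ and $-1$ beyond $5/2$. Put $f^+(y)=y+f^-(y)$, and extend by $f^\pm(-y)=f^\mp(y)$. The first three properties are immediate.

The ratio $\phi(f)/f^2=\int_0^1(1-s)(1+sf)^{-1}ds$ decreases in $f$. It equals $1$ at $-1$, is below $0.62$ at $-1/2$, and is below $0.43$ at $3/5$. Hence both values of $\phi$ are at most $0.16y^2$ for $0\le y\le5/2$. For larger $y$ they are $1\le0.16y^2$ and $\phi(y-1)\le y^2/c_*$. Finally, $1/c_*\ge\phi(4)/25>0.16$. ∎

*Proof sketch of Theorem 4.1(i).* Let $\Pi$ project onto the row space of $E$, so that $e_i=\sum_j\Pi_{ij}e_j$. The other features can imitate a fraction $1/W$ of feature $i$ if their activation probabilities move by $\Pi_{ij}/W$. Lemma 4.2 divides this move between two input laws. Each has relative entropy at most about $d/(c_*W^2k)$ from the true law.

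If this entropy is below $\log k$, the success event cannot detect most of the tilts. This holds for its probability and for its conditional mean. A gate then has no larger a mean score on a positive pattern than on a negative one, although it is correct on both. Appendix C makes the contradiction precise.

## 5 Capacity

The two laws combine to cover all dictionary sizes $m\gg k\log k$.

**Corollary 5.1 (Optimal width).** *Fix $p\in(0,1)$ and a threshold function $g$. Let $m/(k\log k)\to\infty$, and write $d_p=d_p(g;k,m)$.*

*(a) For recovery and conjunction, $d_p=\Theta(\min\{k\log m,k^2\})$.*

*(b) If $\log m=o(k)$, then $\tfrac34-o(1)\le d_p/(k\log m)\le c_*W^2+o(1)$.*

*(c) If $\log k\ll\log m\ll k$, then $1-o(1)\le d_p/(k\log m)\le2+o(1)$ for recovery and conjunction.*

*Proof.* The upper bounds are Proposition 3.2, Theorem 4.1(ii), and the Gaussian threshold
$$k\bigl((2r-1)\sqrt{2\log k}+\sqrt{2\log(m-k)}\bigr)^2$$
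for $r$-way conjunction (Li et al., 2026, Theorem 6.1).

For the lower bounds, pass to subsequences. If $m\le k^8$, Theorem 4.1(i) applies, and $c_*\log k\ge\frac34\log m$. If $m\ge k^8$, then $\log(m/k^2)\ge\frac34\log m$, and Theorem 3.1 applies whenever $d_p=o(k^2)$. This proves (b), and shows that $d_p/\min\{k\log m,k^2\}$ cannot tend to zero along a subsequence. In (c), $\log(m/k^2)\sim\log m$. ∎

These bounds can be read at a fixed width $k\log k\ll d\ll k^2$. A Gaussian dictionary recovers $\exp((\frac12+o(1))d/k)$ features. No design recovers more than $\exp((1+o(1))d/k)$. On this scale, training can at most square the capacity of a random code.

## 6 Discussion

The $k\log m$ scale belongs to linear storage with threshold readouts, up to the saturation width $k^2$. The Gaussian constant does not: sparse codes improve it when $\log m\sim\log k$.

We expect the constant in Corollary 5.1(c) to be $2$, but have not proved it. The volume argument allows the spread of a sum of $n$ features to grow linearly in $n$, whereas a Gaussian sum grows as $\sqrt n$. The sharp constant for $m=k^a$ with fixed $a>1$ is also open. So is the question of whether disjunction and majority saturate.

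# Appendix

## A Guide to the appendix

Appendix B proves the volume law and Appendix C proves the converse in the tilt law. They are independent and use local notation. Besides the Berry–Esseen and Carathéodory theorems, we use three published facts. Write $\mathbb B$ for the Euclidean unit ball.

**Maurey's lemma** (Pisier, 1981). A point in the convex hull of vectors of norm at most $\rho$ is within $\rho/\sqrt\ell$ of an average of $\ell$ of them, with repetition.

**Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $Q$ be a symmetric convex body and $G$ a standard Gaussian vector. Then $\rho\mathbb B$ is covered by $\exp(C\rho^2(\mathbb E\|G\|_Q)^2)$ translates of $Q$, where $C$ is absolute.

**Variance of a supremum** (Boucheron et al., 2013, Theorem 11.10). Let $\xi_1,\dots,\xi_n$ be independent and identically distributed, and let $Z=\sup_f\sum_af(\xi_a)$. Suppose every $f$ satisfies $\mathbb Ef(\xi_1)=0$, $|f|\le b$ and $n\mathbb Ef(\xi_1)^2\le v$. Then $\operatorname{Var}Z\le2b\,\mathbb EZ+v$.

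We also need a dimension-free form of the Kolmogorov–Rogozin inequality. The proof follows the method of Esseen (1968).

**Lemma A.1 (Small balls).** *Let $Y,Y',Y_1,\dots,Y_n$ be independent and identically distributed Euclidean vectors. If $\sum_aY_a$ lies in some ball of radius one with probability at least $\rho$, then*
$$n\,\mathbb E\min\{\|Y-Y'\|^2,1\}=O(\rho^{-4}).$$

*Proof.* Put $y=Y-Y'$, $\omega(y)=\min\{\|y\|^2,1\}$ and $\kappa=n\mathbb E\omega(y)$, and assume $\kappa>0$. Let $V,V'$ be independent copies of the sum. Since $\mathbb E_y\cos\langle G,y\rangle$ is a squared modulus, it is nonnegative, and
$$\rho^2e^{-2}\le\mathbb Ee^{-\|V-V'\|^2/2}=\mathbb E_G\bigl(\mathbb E_y\cos\langle G,y\rangle\bigr)^n\le\mathbb E_G\,e^{-n\mathbb E_y(1-\cos\langle G,y\rangle)}.$$
Jensen's inequality for the law of $y$ reweighted by $\omega$ bounds this by
$$\sup_{y\ne0}\mathbb E_G\exp\Bigl(-\kappa\,\frac{1-\cos\langle G,y\rangle}{\omega(y)}\Bigr).$$
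Modulo $2\pi$, the variable $\langle G,y\rangle$ has density $O(\omega(y)^{-1/2})$. Also $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ on $[-\pi,\pi]$. The supremum is therefore $O(\kappa^{-1/2})$. ∎

## B Proofs for the volume

Suppose that Theorem 3.1 fails along a subsequence, with success probability at least $2p$. By Lemma 2.1(ii), after decreasing $\varepsilon$, we may treat recovery with $m\ge k^3/2$. By Lemma 2.1(i), we may lower $m$ to the least such integer for which $d\le(1-\varepsilon)k\log(m/k^2)$. Then
$$L:=\log m=o(k),\qquad d\le kL.$$
Put $\ell=\lceil k^{1/4}L^{3/4}\rceil$ and $h=\lceil\sqrt{kL}\rceil$. These satisfy
$$L\ll\ell\ll h\ll k,\qquad h^2\ll k\ell.\tag{B.1}$$
Fix a small $\delta>0$, and put $\eta=\delta^2$ and $t=\lfloor\delta k\rfloor$. Implied constants may depend on $p$ and $\delta$.

Replace $S$ by $k$ independent uniform draws. Call an outcome *good* if the draws are distinct and all outputs are correct. This has probability at least $p$. The *head* $T$ consists of the first $t$ draws and the *background* $U$ of the others. Their stored sums are $u_T$ and $u_U$. Call $T$ *rich* if $\mathbb P(\text{good}\mid T)\ge p/2$. Rich heads have probability at least $p/2$.

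### B.1 A scale for each probe

For rich $T$ and a position $a\le t$, define $\sigma_a(T)>0$ as the solution $\sigma$ of
$$\mathbb E_U\bigl[\min\{F_{T_a}(u_T+u_U)/\sigma,1\}\,\mathbf 1_{\rm good}\bigr]=1/h.$$
The solution is unique. The left side is constant and at least $p/2$ for small $\sigma$, and then decreases continuously and strictly to zero.

Let $\kappa=\delta p/8$. Let $s_i$ be the least $s$ with
$$\mathbb P\bigl(T\text{ rich},\ \sigma_1(T)\le s\mid T_1=i\bigr)\ge\kappa,$$
or $\infty$ if there is none. Replace $F_i$ by $F_i/s_i$, which is the zero function if $s_i=\infty$. On good outcomes, drawn features still have $F_i\ge0$ and all others have $F_i\le0$.

A position $a$ of a rich head is *weak* if $\sigma_a(T)\le s_{T_a}<\infty$, and *strong* if $\sigma_a(T)\ge s_{T_a}$. By symmetry of the positions,
$$\mathbb P(a\text{ weak}\mid T_a=i)\ge\kappa\ \text{ if }s_i<\infty,\qquad\mathbb P(T\text{ rich},\ a\text{ not strong})\le\kappa.\tag{B.2}$$
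After normalization, $\mathbb E_U[\min\{F_{T_a},1\}\mathbf 1_{\rm good}]$ is at most $1/h$ at weak positions and at least $1/h$ at strong ones. The weak positions will bound the interference. The strong positions will supply a margin.

### B.2 Coordinates

**Lemma B.1 (Normal form).** *There are a set $A\subseteq[m]$ of size $(1-o(1))m$, a vector $e_0$ and a linear change of coordinates such that*
$$\|w_j\|\le2,\quad\|e_j-e_0\|\le1\quad(j\in A),\qquad\frac1m\sum_{j\in A}(e_j-e_0)(e_j-e_0)^\top\preceq\frac{I_d}{k\ell}.$$

*Proof.* Let $h'=\lfloor ph/4\rfloor$, and let $J$ be the set of weak positions among the first $h'$. For rich $T$, Markov's inequality shows that the event
$$\text{good}\quad\text{and}\quad\sum_{a\in J}\min\{F_{T_a},1\}<1$$
has conditional probability at least $p/4$. On this event $(F_{T_a})_{a\in J}$ lies in the unit ball.

Put $\alpha_i(y)=\min\{\langle w_i,y\rangle^2,1\}$, and let $\bar\alpha(y)$ be its average over $i$. Let $y=e_j-e_{j'}$ for independent uniform $j,j'$. Lemma A.1, applied to the background, gives
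$$\mathbb E_y\min\Bigl\{\sum_{a\in J}\alpha_{T_a}(y),1\Bigr\}=O(1/k).\tag{B.3}$$
This also holds when $T$ is not rich, since $J$ is then empty.

Fix $y$. Because each $\alpha_i\le1$,
$$\min\Bigl\{\sum_{a\in J}\alpha_{T_a},1\Bigr\}\ge\sum_{a\in J}\frac{\alpha_{T_a}}{1+\sum_{b\le h',\,b\ne a}\alpha_{T_b}}.$$
Given $T_a$, the sum in the denominator exceeds $2h\bar\alpha/\kappa$ with probability at most $\kappa/2$. If $\alpha_{T_a}>0$, then $a\in J$ has conditional probability at least $\kappa$ by (B.2). The mean of the right side over $T$ is therefore at least
$$\frac{h'\bar\alpha\,\kappa/2}{1+2h\bar\alpha/\kappa}.$$
With (B.3), this gives $\mathbb E_y\min\{h\bar\alpha(y),1\}=O(1/k)$.

Fix $j'$ for which the same bound holds conditionally. Put $e_0=e_{j'}$ and $y_j=e_j-e_0$. The set $A_0=\{j:h\bar\alpha(y_j)\le1\}$ has density $1-O(1/k)$, and
$$\frac1{m^2}\sum_{i}\sum_{j\in A_0}\alpha_i(y_j)=O\Bigl(\frac1{kh}\Bigr).\tag{B.4}$$

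Draw $N=k\ell$ independent features $j_1,\dots,j_N$ from $A_0$. Put $\Sigma=\lambda_0I_d+\sum_by_{j_b}y_{j_b}^\top$, with $\lambda_0>0$ so small that $\lambda_0\|w_i\|^2\le1$ for all $i$. Let $A$ contain those $i\in A_0$ with
$$\sum_b\alpha_i(y_{j_b})<1,\qquad\frac Nm\sum_{j\in A_0}\alpha_i(y_j)\le1,\qquad y_i^\top\Sigma^{-1}y_i\le1.$$
By (B.4), the first two conditions fail for an expected fraction $O(\ell/h)$ of features. For the third, let $i$ be uniform in $A_0$ and put $q=y_i^\top\Sigma^{-1}y_i$. Then
$$\frac q{1+q}=y_i^\top(\Sigma+y_iy_i^\top)^{-1}y_i$$
has mean at most $d/(N+1)=o(1)$, by exchangeability. Hence some sample gives $|A|=(1-o(1))m$.

For $i,j\in A$ we have $w_i^\top\Sigma w_i\le2$, so $\langle w_i,y_j\rangle^2\le2$ and $\langle w_i,y_j\rangle^2\le2\alpha_i(y_j)$. The matrix
$$\Sigma'=\Sigma+\frac Nm\sum_{j\in A}y_jy_j^\top$$
thus satisfies $w_i^\top\Sigma'w_i\le4$ and $y_j^\top\Sigma'^{-1}y_j\le1$. Choose coordinates in which $\Sigma'=I_d$. ∎

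### B.3 Few centers with a margin

Draw $k$ independent backgrounds $U^1,\dots,U^k$. Let $c_T$ be the average of $u_{U^b}$ over those $b$ for which $(T,U^b)$ is good, when there are any. For fixed backgrounds, $c_T$ takes at most $2^k$ values.

At a strong position, the quantity
$$\frac1k\sum_b\min\{F_{T_a}(u_T+u_{U^b}),1\}\,\mathbf 1\{(T,U^b)\text{ good}\}$$
has mean at least $1/h$. By Chebyshev's inequality, it is below $1/(2h)$ with probability at most $4h/k=o(1)$. When it is positive, it is a lower bound for $F_{T_a}(u_T+c_T)$.

Call position $a$ *safe* if $T_a\in A$, $c_T$ is defined and
$$F_{T_a}(u_T+c_T)\ge\frac1{2h}.\tag{B.5}$$
By (B.2), $\mathbb P(T\text{ rich},\ a\text{ unsafe})\le\kappa+o(1)$. By Markov's inequality, we can fix the backgrounds so that rich heads with at most $\delta t$ unsafe positions have probability at least $p/4$. Let $\mathcal E$ be the event that the outcome is good and has such a head. Then $\mathbb P(\mathcal E)\ge p^2/8$.

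With probability tending to one, only $o(k)$ draws fall outside $A$. We may therefore condition on the positions and values of those draws so that there are $o(k)$ of them and $\mathbb P(\mathcal E)\ge p^2/10$. All probabilities below are conditional. There remain $t'=t-o(k)$ free draws in the head and $n=k-t-o(k)$ in the background. They are independent and uniform on $A$.

Let $\xi_j$ be $e_j$ minus the mean of the columns in $A$. By Lemma B.1,
$$\|\xi_j\|\le2,\qquad\operatorname{Cov}(\xi)\preceq\frac{2I_d}{k\ell}.\tag{B.6}$$
Let $v_T,v_U$ be the sums of $\xi$ over the free draws. Move the origin and shift all centers by one fixed vector. The stored vector becomes $v_T+v_U$, and $u_T+c_T$ becomes $v_T+c_T$.

### B.4 One body for all heads

Put $\mu=\eta/(5h)$. By (B.1), we can choose $R\to\infty$ with $R^2h^2=o(k\ell)$. Define
$$Q=\{v:\|v\|\le\sqrt d,\ |\langle w_j,v\rangle|\le\mu\text{ for all }j\in A\},$$
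$$D=R\bigl(\operatorname{conv}\{\pm\xi_j:j\in A\}+\ell^{-1/2}\mathbb B\bigr).$$
Maurey's lemma covers $D$ by $(2m)^\ell$ balls of radius $3R/\sqrt\ell$. Since $\mathbb E\|G\|_Q=O(h\sqrt L)$, the dual Sudakov inequality covers $2D$ by
$$\exp O\bigl(\ell L+R^2h^2L/\ell\bigr)=e^{o(kL)}\tag{B.7}$$
translates of $\eta Q$.

Let $p_1=p^2/25$. Among the convex hulls $K$ of sets of values of $v_U$ with $\mathbb P(v_U\in K)\ge p_1$, choose one that minimizes
$$V=\operatorname{vol}(K+Q)>0.$$
Put $K^+=K+2D$. The set $K+(1+\eta)Q$ lies in a translate of $(1+\eta)(K+Q)$, so (B.7) gives
$$\operatorname{vol}(K^++Q)\le e^{o(kL)}(1+\eta)^dV.\tag{B.8}$$

**Lemma B.2 (Containment).** *Let $\lambda=(1+\eta)/(1-\delta)$. With probability tending to one, both $v_T$ and $v_T+v_U$ lie in $\lambda K^+$.*

*Proof.* The point $\mathbb E[v_U\mid v_U\in K]$ lies in $K$. By (B.6) its norm is at most $\sqrt{2/(\ell p_1)}$, so it also lies in $D$. Hence $K^+\supseteq D$.

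Every $f$ in the polar body of $K^+$ therefore satisfies $|\langle f,\xi_j\rangle|\le1/R$ and $\|f\|\le\sqrt\ell/R$. The latter gives $k\,\mathbb E\langle f,\xi\rangle^2\le2/R^2$.

For $s\le k$, let $Z_s$ be the gauge of $K^+$ evaluated at a sum of $s$ independent copies of $\xi$. The gauge is the supremum of $\langle f,\cdot\rangle$ over the polar body, so
$$\operatorname{Var}Z_s\le\frac{2\,\mathbb EZ_s}R+\frac2{R^2}.$$
As $\mathbb P(Z_n\le1)\ge p_1$, Chebyshev's inequality gives $\mathbb EZ_n\le1+o(1)$.

A mean of $t'+n$ vectors is the average of the means of its $n$-element subsets. Convexity and the centering of $\xi$ now give
$$\mathbb EZ_{t'}\le\mathbb EZ_{t'+n}\le\frac{t'+n}{n}\,\mathbb EZ_n\le\frac{1+o(1)}{1-\delta}.$$
Apply Chebyshev's inequality again. ∎

### B.5 Proof of the volume law

Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event of Lemma B.2. Its probability is at least $2p_1$. So at least a fraction $p_1$ of the $|A|^{t'}$ heads have $\mathbb P(\mathcal E'\mid T)\ge p_1$. For each of them, put
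$$K_T=\operatorname{conv}\{v_U:(T,U)\in\mathcal E'\},\qquad B_T=\eta(v_T+c_T)+(1-\eta)(v_T+K_T+Q).$$

*The bodies are large.* Minimality of $K$ gives $\operatorname{vol}B_T\ge(1-\eta)^dV$.

*Their union is small.* We have $B_T\subseteq\eta c_T+\lambda(K^++Q)$. By (B.8), the union has volume at most $2^ke^{o(kL)}(\lambda(1+\eta))^dV$.

*They overlap little.* For a point $y$, let $\mathcal L(y)=\{j\in A:F_j(y)>\mu\}$. If $y\in B_T$, then $y=z+q$ with $q\in Q$ and
$$z\in\eta(v_T+c_T)+(1-\eta)(v_T+K_T).$$
Every $j\in\mathcal L(y)$ has $F_j(z)>0$. By Carathéodory's theorem, $z$ is a convex combination of $d+1$ stored vectors of good outcomes, and $j$ must occur in one of them. Thus $|\mathcal L(y)|\le k(d+1)$.

At a safe position, (B.5) gives $F_{T_a}(z)\ge\eta/(2h)>2\mu$, so $T_a\in\mathcal L(y)$. All but $\delta t$ of the free draws of $T$ therefore lie in $\mathcal L(y)$. The fraction of heads with $y\in B_T$ is at most $2^t(k(d+1)/|A|)^{t'-\delta t}$.

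Integrating over $y$ gives
$$p_1(1-\eta)^d\le2^{t+k}\Bigl(\frac{k(d+1)}{|A|}\Bigr)^{t'-\delta t}e^{o(kL)}\bigl(\lambda(1+\eta)\bigr)^d.$$
Take logarithms and use $d\le kL$ and $L\to\infty$:
$$\delta(1-\delta)\,k\log(m/k^2)\le d\log\frac{(1+\delta^2)^2}{(1-\delta)(1-\delta^2)}+o(kL).$$
The last logarithm is asymptotic to $\delta$ as $\delta\to0$, and $\log(m/k^2)\ge L/4$. For small fixed $\delta$, this contradicts $d\le(1-\varepsilon)k\log(m/k^2)$. ∎

## C Proofs for the tilt

Suppose that Theorem 4.1(i) fails along a subsequence, with success probability at least $2p$. By Lemma 2.1(i), assume $k\log k\ll m\le k\log^2k$.

The symbol $\Lambda$ denotes a bound of the form $(\log k)^{O(1)}$ and may change between lines. A quantity is *negligible* if it is $O((\log k)^{-A})$ for every $A$. We write $v\approx v'$ when $\|v-v'\|$ is negligible.

### C.1 Independent features

Let $b=\lceil k^{0.6}\rceil$, and choose a uniformly random ordered list of $2b$ *fillers*. Activate every other feature independently with probability $\nu=(k-b)/(m-2b)$. With probability $1-o(1)$, an initial segment of the list completes the active set to size $k$. Given this event, the completed support is uniform by symmetry. Call the independent pattern *good* if it can be completed and its completion has $X=0$. Note that $\nu\to0$ and $1/\nu\le\Lambda$.

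For a gate $I$, put $M_j=\langle w_I,e_j\rangle-\mu_I$. Choose the constant $\mu_I$ and a set $B_I$ of $\lfloor k^{0.1}\rfloor$ features to minimize
$$\tau_I^2=\sum_{j\in[m]\setminus B_I}M_j^2.$$
Then $M$ sums to zero off $B_I$. On $k$-subsets, the score is $\sum_{j\in S}M_j$ plus a constant.

The fillers miss $B_I$ with probability $1-o(1)$. Given this, their partial sums $\Sigma_l$ of $M$ come from sampling without replacement, and $\Sigma_l/(m-|B_I|-l)$ is a martingale. Doob's inequality gives $\mathbb E\max_l\Sigma_l^2=O(k^{-0.4}\tau_I^2)$. The sum of $M_j^2$ over the fillers has the same bound in mean.

Call a gate *regular* if every $|\Sigma_l|$, and the norm of $M$ on the fillers, are at most $k^{-0.1}\tau_I$. Each gate is regular with probability $1-o(1)$. Fix a list for which good patterns have probability at least $p$ and a fraction $1-o(1)$ of gates are regular.

Next choose a set $B$ of independent coordinates, and values $x_B$, to maximize
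$$\log\mathbb P(\text{good}\mid x_B)-k^{-0.05}|B|.$$
Then $|B|=O(k^{0.05})$. Fix these values. Let $J$ be the set of remaining coordinates, $P$ their Bernoulli law and $\mathcal G$ the good event. We have $\nu|J|\sim k$ and $P(\mathcal G)\ge p$.

By maximality, fixing two more coordinates raises $P(\mathcal G)$ by a factor of at most $e^{2k^{-0.05}}$. Bayes' rule then gives
$$\operatorname{Cov}(x_j,x_{j'}\mid\mathcal G)=\nu(1-\nu)\mathbf 1\{j=j'\}+O(k^{-0.05}).\tag{C.1}$$

From now on $M$ is restricted to $J$. For a regular gate, minimality of $\tau_I$ gives $\|M\|\ge\tau_I/2$. Hence, for a constant $\theta$,
$$F_I=\langle M,x\rangle-\theta+O(k^{-0.1}\|M\|)\quad\text{on }\mathcal G.\tag{C.2}$$

**Lemma C.1 (Margin).** *Uniformly over unit vectors $M\in\mathbb R^J$ and $\theta\in\mathbb R$,*
$$\mathbb E\bigl[\,|\langle M,x\rangle-\theta|\ \big|\ \mathcal G\bigr]\ge1/\Lambda.$$

*Proof.* Write $M=M'+M''$, where $M'$ keeps the entries of modulus at least $k^{-0.01}$.

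If $\|M''\|^2\ge p/16$, apply the Berry–Esseen theorem to $\langle M'',x\rangle$, given the other coordinates. For a constant $c>0$, it gives $P(|\langle M,x\rangle-\theta|\le c\sqrt\nu)\le p/2$. The claim follows.

Otherwise, (C.1) and $\|M'\|_1\le k^{0.01}$ show that $\langle M',x\rangle$ has conditional variance at least $0.9\nu$. That of $\langle M'',x\rangle$ is at most $\nu/16$. So the conditionally centered version $Y$ of $\langle M,x\rangle$ has conditional variance at least $\nu/4$. Its conditional fourth moment is $O(1)$, since $P(\mathcal G)\ge p$. Hölder's inequality gives $\mathbb E[|Y|\mid\mathcal G]\ge c\nu^{3/2}$. The mean distance from any constant is at least half of this. ∎

### C.2 Tilts that cannot be detected

Let $\Pi$ be the orthogonal projection in $\mathbb R^J$ onto the span of the rows of $E$ and the constant vector. Then $\Pi M=M$ for every gate, $\operatorname{tr}\Pi\le d+1$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}\le1$.

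Fix a small $\delta>0$ and put $\gamma=1/((1-2\delta)W)$. Call $i$ *light* if $\Pi_{ii}\le(1+\delta)(d+1)/|J|$. At least a fraction $\delta/2$ of $J$ is light. If $\delta$ is small enough, then
$$(1-\delta)\gamma>\frac1W,\qquad\Pi_{ii}=o(1),\qquad\frac{\gamma^2\Pi_{ii}}{c_*\nu}\le\Bigl(1-\frac\varepsilon2\Bigr)\log k\quad\text{for light }i.\tag{C.3}$$

Take $f^\pm$ from Lemma 4.2 and put $f^0=0$. For a light $i$, a bit $z$ and a sign $s\in\{+,-,0\}$, define
$$q^i_i=z,\qquad q^i_j=\nu\bigl(1+f^s(\gamma\Pi_{ij}/\nu)\bigr)\quad(j\ne i).$$
These are probabilities, because $|\Pi_{ij}|=o(1)$. Write $P_q$ for the product law with means $q$, and put $\Delta^i=q^i-\nu\mathbf 1$. Let $\mathbb E_i$ denote the average over light $i$. Since $|\Delta^i_j|\le\gamma|\Pi_{ij}|+\mathbf 1\{i=j\}$,
$$\mathbb E_i(\Delta^i_j)^2=O(1/|J|)\quad\text{for every }j.\tag{C.4}$$

**Lemma C.2 (Soft covering).** *Fix $z$ and $s$. Uniformly over maps $\Psi$ from $\{0,1\}^J$ into the unit ball of a Euclidean space, $\mathbb E_i\|\mathbb E_{P_{q^i}}\Psi-\mathbb E_P\Psi\|$ is negligible.*

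*Proof.* Let $L_i=dP_{q^i}/dP$. The relative entropy of Bernoulli$(\nu(1+f))$ from Bernoulli$(\nu)$ is $\nu\phi(f)+O(\nu^2f^2)$. Lemma 4.2 and (C.3) give
$$\mathrm{KL}(P_{q^i}\|P)\le\log\frac1\nu+(1+o(1))\frac{\gamma^2\Pi_{ii}}{c_*\nu}\le\Bigl(1-\frac\varepsilon2+o(1)\Bigr)\log k.$$
Let $\vartheta=(\log k)^{-1/2}$. For $0\le y\le1/\nu$, comparing second derivatives gives
$$y^{1+\vartheta}-1-(1+\vartheta)(y-1)\le(1+o(1))\,\vartheta\,\phi(y-1).$$
Apply this to the likelihood ratio of each coordinate. It yields
$$\log\mathbb E_PL_i^{1+\vartheta}\le(1+o(1))\,\vartheta\,\mathrm{KL}(P_{q^i}\|P).$$
By Markov's inequality, $P_{q^i}(L_i>k^{1-\varepsilon/4})\le e^{-(\varepsilon/4-o(1))\sqrt{\log k}}$, which is negligible.

Put $\tilde L_i=L_i\mathbf 1\{L_i\le k^{1-\varepsilon/4}\}$ and
$$\Gamma_{ii'}=\mathbb E_P(\tilde L_i-1)(\tilde L_{i'}-1)\approx\mathbb E_P\tilde L_i\tilde L_{i'}-1.$$
Always $\Gamma_{ii'}\le k^{1-\varepsilon/4}$. Moreover,
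$$\mathbb E_P\tilde L_i\tilde L_{i'}\le\mathbb E_PL_iL_{i'}\le\exp\frac{\langle\Delta^i,\Delta^{i'}\rangle}{\nu(1-\nu)}.$$

For $j\ne i$, Lemma 4.2 gives $\Delta^i_j=s\gamma\Pi_{ij}/2+O(\Pi_{ij}^2/\nu)$. Using $\Pi^2=\Pi$ and the Cauchy–Schwarz inequality, we obtain for $i\ne i'$
$$|\langle\Delta^i,\Delta^{i'}\rangle|\le\Lambda\omega_{ii'},\qquad\omega_{ii'}^2=\Pi_{ii'}^2+\sum_j\Pi_{ij}^2\Pi_{i'j}^2.$$
As $\sum_{i'}\omega_{ii'}^2\le2$, at most $2k^{\varepsilon/8}$ indices $i'$ have $\omega_{ii'}>k^{-\varepsilon/16}$. These pairs and the diagonal contribute $O(k^{-\varepsilon/8})$ to the mean of $(\Gamma_{ii'})_+$. For every other pair, $(\Gamma_{ii'})_+$ is negligible. The mean of $\Gamma_{ii'}$ is nonnegative, so the mean of $|\Gamma_{ii'}|$ is negligible too.

For any unit vectors $v_i$, the Cauchy–Schwarz inequality gives
$$\mathbb E_i\bigl\langle v_i,\mathbb E_P(\tilde L_i-1)\Psi\bigr\rangle\le\Bigl(\mathbb E_P\bigl\|\mathbb E_iv_i(\tilde L_i-1)\bigr\|^2\Bigr)^{1/2}\le\bigl(\mathbb E_{i,i'}|\Gamma_{ii'}|\bigr)^{1/2}.$$
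Choose each $v_i$ to attain the norm, and add the truncation error. ∎

### C.3 Tilting all inputs of a gate

Let $I=(i_1,\dots,i_r)$ consist of distinct light features. For $z\in\{0,1\}^r$ and $s\in\{+,-,0\}^r$, form $\Delta^{i_l}$ using $(z_l,s_l)$, and put
$$q^{z,s}_{i_l}=z_l,\qquad q^{z,s}_j=\nu+(1-\delta)\sum_l\Delta^{i_l}_j\quad(j\notin I).$$

**Lemma C.3 (Conditional means).** *There are a regular gate $I$ of light features and a vector $\zeta$ such that, for all $z$ and $s$,*
$$q^{z,s}\in[0,1]^J,\qquad P_{q^{z,s}}(\mathcal G)\approx P(\mathcal G),\qquad\mathbb E_{P_{q^{z,s}}}[x\mid\mathcal G]\approx q^{z,s}+\zeta.$$

*Proof.* Put $\Phi(q)=P_q(\mathcal G)$ and $\Psi=(\Phi,\nabla\Phi)$. This map is affine in each coordinate. Thus $\mathbb E_{P_q}\Psi(\mathsf Nx)=\Psi(\mathsf Nq)$ for every coordinatewise affine map $\mathsf N$.

With $v_j=q_j(1-q_j)$, Bessel's inequality in $L^2(P_q)$ gives
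$$\sum_jv_j(\partial_j\Phi)^2+\sum_{j<j'}v_jv_{j'}(\partial_j\partial_{j'}\Phi)^2\le1.$$
So $\Psi$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz on the box $[\delta\nu/2,1-\delta/2]^J$. Let $\mathsf Tq=(1-\delta)q+\delta\nu\mathbf 1$. The box contains every point at negligible distance from $\mathsf T[0,1]^J$.

Define a coordinatewise affine self-map $\mathsf N_i$ of $[0,1]^J$ by
$$(\mathsf N_iq)_j=q_j+\Delta^i_j\cdot\begin{cases}(1-q_j)/(1-\nu),&\Delta^i_j\ge0,\\ q_j/\nu,&\Delta^i_j<0.\end{cases}$$
It sends $\nu\mathbf 1$ to $q^i$. Draw $i_1,\dots,i_r$ independently among the light features, and let $\hat q=\mathsf N_{i_1}\cdots\mathsf N_{i_r}(\nu\mathbf 1)$. For $l=1,\dots,r$, apply Lemma C.2 to
$$x\mapsto\Lambda^{-1}\Psi(\mathsf T\mathsf N_{i_1}\cdots\mathsf N_{i_{l-1}}x).$$
Telescoping shows that $\|\Psi(\mathsf T\hat q)-\Psi(\nu\mathbf 1)\|$ has negligible mean.

The definition of $\mathsf N_i$ gives
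$$\Bigl|\hat q_j-\nu-\sum_l\Delta^{i_l}_j\Bigr|\le\nu^{-2}\sum_{l<l'}|\Delta^{i_l}_j\Delta^{i_{l'}}_j|.$$
By (C.4), this error vector has mean squared norm at most $\Lambda/k$. The same bound holds for the entries $\Delta^{i_l}_{i_{l'}}$ with $l\ne l'$. It also holds for the entrywise products $\Delta^{i_l}\circ\nabla\Phi(\nu\mathbf 1)$.

With probability $1-o(1)$, the features are distinct and form a regular gate. By Markov's inequality, we can fix such a gate for which all these errors are negligible, for each of the finitely many pairs $(z,s)$.

Up to a negligible error, $\mathsf T\hat q$ now agrees with $q^{z,s}$ off $I$ and equals $(1-\delta)z_l+\delta\nu$ at $i_l$. In particular $q^{z,s}\in[0,1]^J$. The coordinates of $q^{z,s}$ off $I$ do not depend on $z$. Each of $0$ and $1$ is an affine combination of $\delta\nu$ and $1-\delta+\delta\nu$ with bounded coefficients. The Lipschitz bound, followed by affine extrapolation in the $r$ gate coordinates, gives
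$$\Psi(q^{z,s})\approx\Psi(\nu\mathbf 1).$$

Finally,
$$\mathbb E_{P_q}[x_j\mid\mathcal G]=q_j+q_j(1-q_j)\frac{\partial_j\Phi(q)}{\Phi(q)}.$$
Since $(q^{z,s}-\nu\mathbf 1)\circ\nabla\Phi(\nu\mathbf 1)\approx0$, the claim holds with $\zeta=\nu(1-\nu)\nabla\Phi(\nu\mathbf 1)/\Phi(\nu\mathbf 1)$. ∎

### C.4 Proof of the converse in the tilt law

Take the gate of Lemma C.3. Both outputs occur on $\mathcal G$, so $M\ne0$ by (C.2). Normalize $\|M\|=1$, and put
$$a_l=M_{i_l},\qquad H(z,s)=\mathbb E_{P_{q^{z,s}}}[F_I\mid\mathcal G].$$
The gate is correct on $\mathcal G$. Hence $H(z,s)>0$ if $g(z)=1$, and $H(z,s)\le0$ otherwise. By (C.2) and Lemma C.3,
$$H(z,s)-H(z',s')\approx\langle M,q^{z,s}-q^{z',s'}\rangle.\tag{C.5}$$

By the definition of $W$, there are patterns with $g(z)=1$, $g(z')=0$ and $\langle a,z-z'\rangle\le\|a\|_1/W$. Choose $s_l=-\operatorname{sign}a_l$ and $s'=-s$. Since $f^+(y)-f^-(y)=y$, the right side of (C.5) equals
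$$\langle a,z-z'\rangle+(1-\delta)\gamma\sum_ls_l\sum_{j\notin I}\Pi_{i_lj}M_j.$$
The identity $\Pi M=M$ and the bound $|\Pi_{i_li_{l'}}|=o(1)$ show that the inner sum is $a_l+o(\|a\|_1)$. The whole expression is therefore at most
$$\Bigl(\frac1W-(1-\delta)\gamma+o(1)\Bigr)\|a\|_1.$$
The left side of (C.5) is positive, and this coefficient tends to a negative constant by (C.3). So $\|a\|_1$ is negligible.

Now take $s=s'=0$ in (C.5). All the numbers $H(z,0)$ differ negligibly. Some are positive and some are nonpositive, so all are negligible. The score has a constant sign on $\mathcal G\cap\{x_I=z\}$, which gives
$$|H(z,0)|=\mathbb E_P\bigl[\,|F_I|\ \big|\ \mathcal G,\ x_I=z\bigr].$$
Averaging over $z$ shows that $\mathbb E_P[|F_I|\mid\mathcal G]$ is negligible. With (C.2), this contradicts Lemma C.1. ∎
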